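# The $n$-Shot Capacity of a Fixed Discrete Channel Can Be NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a discrete memoryless channel has a single-letter formula, but it describes only the limit of many channel uses. With $n$ uses and error probability $\epsilon$, the quantity of interest is the size $M^*(n,\epsilon)$ of the largest code. Computing it is known to be NP-hard when the channel is part of the input. How hard is it when the channel is fixed? We construct one memoryless channel for which deciding whether $M^*(n,\epsilon)\ge M$, given $n$, $M$ and $\epsilon$, is NEXP-complete, under both maximum and average error. For this channel the problem requires exponential time unconditionally. It requires time doubly exponential in $n$ if and only if some problem in NE requires doubly exponential time. For every constant $K$, we also give a channel and a sequence of code sizes for which no codes with polynomial-time encoding and decoding stay within a factor $K$ of the optimal maximum error probability. In all our hard instances, $\epsilon$ is exponentially small in $n$ and the rate tends to the zero-error capacity.

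## I. Introduction

Shannon's coding theorem [1] reduces an optimization over codes of unbounded length to an optimization over one input distribution. No such reduction is known for a finite number $n$ of channel uses. The largest code size $M^*(n,\epsilon)$ is instead enclosed between achievability and converse bounds [2], [3], while its exact value can be found by a search over doubly exponentially many codes. Durisi, Koch and Popovski [4, Sec. III-A] record that the problem is NP-hard in general, and that its complexity is conjectured to be doubly exponential in $n$.

NP-hardness was proved by Costa, Langberg and Barros [5], who expressed the one-shot capacity as the independence number of a graph. Barman and Fawzi [6] later showed that the optimal one-shot success probability can be approximated within a factor $1-1/e$, and that doing better is NP-hard. Both reductions take $n=1$ and write the hard instance into the transition matrix. They therefore say nothing about any single channel, or about the dependence on $n$. In particular, they leave open the possibility that each memoryless channel has its own efficiently computable formula for $M^*(n,\epsilon)$.

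The channel also varies in the irregular independence sequences of Alon and Lubetzky [7], and in the uncomputability results for channels with memory [8] and for the reliability function [9]. The complexity results of [10] concern Gaussian channels specified by a noise spectrum. We are not aware of an earlier hardness result for $M^*(n,\epsilon)$ on a fixed discrete memoryless channel.

The difficulty is that a fixed memoryless channel seems to have no room for a computation. Its $n$ uses are independent and interchangeable, and a code may behave differently in each of them. We show that a requirement on the error probability can force a group of codewords to make the same choice in all $n$ uses. Optimal codes can then be made to describe finite models of an arbitrary first-order sentence.

We obtain the following results.

- *Combinatorial Description:* For a class of channels and a range of exponentially small $\epsilon$, we determine $M^*(n,\epsilon)$ exactly, for every $n$, through the independent sets of monochromatic words in a graph power (Theorem 1).
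- *Complexity for a Fixed Channel:* There is one channel for which deciding whether $M^*(n,\epsilon)\ge M$ is NEXP-complete, with $n$, $M$ and $\epsilon$ as input. This holds for maximum and for average error (Theorems 2 and 6).
- *The Doubly Exponential Conjecture:* With $\epsilon$ part of the input, some fixed channel requires doubly exponential time if and only if some language in NE does (Corollary 1). An unconditional proof of this form of the conjecture would thus imply $\mathrm P\ne\mathrm{NP}$.
- *Approximation and Efficient Codes:* For every $K$, there is a channel whose optimal maximum error probability cannot be approximated within a factor $K$ in time $O(2^n)$. There is also one on which, at prescribed code sizes, efficient codes lose more than a factor $K$ infinitely often (Theorem 4). Both statements are unconditional.

Our channels are built for this purpose. They have large alphabets and positive zero-error capacity, and the hard rates tend to that capacity, which lies strictly below the Shannon capacity. We make no claim about a fixed value of $\epsilon$, or about particular channels such as the binary symmetric channel.

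Several ingredients come from earlier work. Channels whose outputs are the edges of a graph are used in [5]. Orienting the pairs of codewords of an asymmetric channel goes back to Shannon, Gallager and Berlekamp [11]. We use the characterization of first-order spectra by Jones and Selman [12] and Fagin [13], and Karp's encoding of clauses by cliques [15]. The aim of proving hardness for one fixed set of local rules is in the spirit of Gottesman and Irani [16].

Section II defines the problem, and Section III presents the basic mechanism with an example. Section IV gives the combinatorial description, and Section V proves NEXP-completeness for maximum error. Section VI treats approximation and efficient codes, Section VII treats average error, and Section VIII concludes.

## II. Problem Statement

**Definition 1.** A *channel* $W$ consists of finite alphabets $\mathcal X,\mathcal Y$ and rational transition probabilities $W(y|x)$. Its $n$-fold use is described by $W^n(y|u)=\prod_{i=1}^nW(y_i|u_i)$.

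**Definition 2.** A *code* of length $n$ consists of a codebook $\mathcal C\subseteq\mathcal X^n$ and a decoder $\varphi:\mathcal Y^n\to\mathcal C$. The error probability of $u\in\mathcal C$ is
$$e(u)=\sum_{y:\,\varphi(y)\ne u}W^n(y|u).$$
The *maximum error* and the *average error* of the code are the maximum and the mean of $e(u)$ over $\mathcal C$.

**Definition 3.** We write $M^*(n,\epsilon)$ and $\bar M^*(n,\epsilon)$ for the largest size of a code of length $n$ with maximum error, respectively average error, at most $\epsilon$. Their logarithms are the *$n$-shot capacities*. We write $\epsilon^*(n,M)$ for the least maximum error of a code with $M$ codewords, and set it to $1$ if $M>|\mathcal X|^n$.

For $n=1$ these are the capacities of [5]. Deleting a worst codeword increases neither error measure, so every size below the largest is also attained.

**Definition 4.** Fix a channel $W$. An instance of $\mathrm{MAX}(W)$ consists of $n\ge1$ in unary, together with an integer $M\ge1$ and a rational $\epsilon\in[0,1]$ in binary. The question is whether $M^*(n,\epsilon)\ge M$. The problem $\mathrm{AVG}(W)$ asks the same about $\bar M^*$.

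The classes NE and NEXP consist of the languages accepted in nondeterministic time $2^{O(m)}$ and $2^{\mathrm{poly}(m)}$, respectively, on inputs of length $m$. Both of our problems belong to NE for every $W$. Indeed, a codebook and a decoding table have size $2^{O(n)}$, and their error probabilities can be evaluated exactly.

The *spectrum* of a first-order sentence is the set of cardinalities of its finite models. Sentences may use equality and relation symbols, including symbols of arity zero. We rely on two classical facts.

**Fact 1** ([12], [13]; see also [14]). A set of positive integers, written in binary, belongs to NE if and only if it is the spectrum of a first-order sentence.

**Fact 2** (time hierarchy theorems [17], [18]). Some language in NE is not accepted in nondeterministic time $O(2^m)$; in particular, $\mathrm{NP}\ne\mathrm{NEXP}$. Moreover, there is a set $\Lambda$ of positive integers such that "$n\in\Lambda$" is decidable in deterministic time $2^{O(n)}$ but not in time $O(4^n)$.

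For the last assertion, take a language decidable in time $O(2^{2^{m+4}})$ but not in time $O(2^{2^{m+3}})$. Let $\Lambda$ consist of the integers whose binary expansion is a $1$ followed by a word of that language.

## III. Channels That Synchronize Their Uses

All our channels are weighted versions of the edge channel of [5].

**Definition 5.** Let $w$ be a stochastic matrix on $\mathcal X$ such that $w(x,x)\ge1/2$, and $w(x,x')>0$ if and only if $w(x',x)>0$. On input $x$, the *pair channel* of $w$ draws $x'$ with probability $w(x,x')$ and outputs the unordered set $\{x,x'\}$.

For $u,v\in\mathcal X^n$, put
$$y(u,v)=(\{u_i,v_i\})_{i=1}^n,\qquad w(u,v)=\prod_{i=1}^n w(u_i,v_i).$$
The *overlap* of $u$ and $v$ is $o(u,v)=\min\{w(u,v),w(v,u)\}$. For fixed $u$, the map $v\mapsto y(u,v)$ is injective, and
$$e(u)=\sum_{v\in\mathcal X^n}w(u,v)\,\mathbf 1[\varphi(y(u,v))\ne u].\tag{1}$$

**Lemma 1.** *Let $\mathcal C$ be a codebook for a pair channel.*

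*(a) For every decoder, the maximum error is at least the overlap of any two distinct codewords. Moreover, $\sum_{u\in\mathcal C}e(u)$ is at least the sum of the overlaps of all unordered pairs of distinct codewords.*

*(b) Suppose that any distinct $u,v\in\mathcal C$ with $w(u,v)>0$ differ in every coordinate and satisfy $w(u,v)\ne w(v,u)$. Then maximum-likelihood decoding gives*
$$e(u)=\sum_{v\in\mathcal C:\ w(u,v)<w(v,u)}w(u,v).$$

*Proof.* (a) The output $y(u,v)=y(v,u)$ cannot be decoded both as $u$ and as $v$. Hence (1) contains the term $w(u,v)$ in $e(u)$ or the term $w(v,u)$ in $e(v)$. Different pairs use different terms.

(b) Suppose that distinct codewords $u,v$ can both produce $y$. In each coordinate, either $u_i=v_i$, or $y_i=\{u_i,v_i\}$ and $w(u_i,v_i)>0$. Thus $w(u,v)>0$, so the two words differ everywhere and $y=y(u,v)$. No third codeword can produce $y$, because $y_1$ would then contain three different symbols. The decoder therefore errs on $u$ exactly at the outputs $y(u,v)$ that are more likely under $v$. ∎

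Recall that a *tournament* is an orientation of a complete graph.

**Definition 6.** Let $Z$ be a finite set, let $k=g+1\ge2$, and let $0<\delta<\beta\le1/2$. For each $a\in Z$, let $T(a)$ be a tournament on $\{0,\dots,g\}$. A *tournament channel* is a pair channel on $\mathcal X=Z\times\{0,\dots,g\}$ such that
$$w((a,p),(a,p'))=\delta,\qquad w((a,p'),(a,p))=\beta$$
whenever $p\to p'$ in $T(a)$.

The *cell* of $z\in Z^n$ consists of the inputs $u$ of the form $u_i=(z_i,p_i(u))$. We write $z^{(p)}$ for the word of this cell with $p_i=p$ for all $i$. Two words $u,v$ of the cell are *aligned* if $p_i(u)\to p_i(v)$ in $T(z_i)$ for every $i$, or if $p_i(v)\to p_i(u)$ for every $i$.

**Lemma 2.** *Consider one cell $z$ of a tournament channel.*

*(a) If $u,v$ are aligned, then $\{w(u,v),w(v,u)\}=\{\delta^n,\beta^n\}$. If they are distinct and not aligned, then $o(u,v)\ge\beta\delta^{n-1}$.*

*(b) A set of pairwise aligned words has at most $k$ elements. If it has exactly $k$, then each $p_i$ is a bijection from this set to $\{0,\dots,g\}$, and $p_i\circ p_1^{-1}$ is an isomorphism from $T(z_1)$ to $T(z_i)$.*

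*Proof.* (a) The $i$th factor of $w(u,v)$ is $\delta$ if $p_i(u)\to p_i(v)$. It is $\beta$ if the arc points the other way, and at least $1/2\ge\beta$ if $u_i=v_i$. For a pair that is not aligned, both $w(u,v)$ and $w(v,u)$ contain a factor that is at least $\beta$.

(b) Each $p_i$ is injective on the set, which gives the bound. Orient every pair of words according to its alignment. If there are $k$ words, every $p_i$ is an isomorphism from this one tournament onto $T(z_i)$. ∎

**Example 1.** Let $Z=\{a,b\}$, $k=3$ and $2\delta<\beta\le1/4$. Let $T(a)$ be the transitive triangle with arcs $0\to1$, $0\to2$, $1\to2$, and let $T(b)$ be the cycle $0\to1\to2\to0$. All weights between the two triangles are zero. For this six-input channel,
$$M^*(n,\epsilon)=2\cdot2^n+2\qquad\text{whenever }2\delta^n\le\epsilon<\beta\delta^{n-1}.$$
Indeed, by Lemmas 1 and 2 the codewords in each cell are pairwise aligned. The two triangles are not isomorphic, so only the cells $a^n$ and $b^n$ can hold three codewords. Conversely, take $z^{(1)},z^{(2)}$ in every cell and add $z^{(0)}$ in these two cells. By Lemma 1(b), the maximum error is at most $2\delta^n$.

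Thus an optimal code distinguishes the words that use the same triangle in all $n$ positions from all other words. In the next section we let the extra codewords of such cells interact.

## IV. Optimal Codes under Maximum Error Probability

We first define the combinatorial object that the channel will represent.

**Definition 7.** A *template* $H$ is a simple graph on a set $Z$ of $q$ letters, together with a partition of $Z$ into nonempty color classes $Z_0,\dots,Z_L$, where $L\ge1$. The letters of $Z_0$ are required to be isolated.

**Definition 8.** The graph $H_n$ has the monochromatic words $Z_0^n\cup\dots\cup Z_L^n$ as its vertices. Distinct words are adjacent if, in every coordinate, their letters are equal or adjacent in $H$. The words of $Z_0^n$ are called *meters*, and those of $Z_1^n$ are called *charged*. For a set $F$ of vertices, $\mu(F)$ is its number of meters and $\chi(F)$ is its number of charged words.

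We next give each color its own tournament. Put $g=L+2$ and $k=g+1$. Let $T_0$ be the transitive tournament on $\{0,\dots,g\}$, with $p\to p'$ for $p<p'$. For $1\le c\le L$, obtain $T_c$ from $T_0$ by reversing the arc between $0$ and $c+2$. All these tournaments agree on $\{1,\dots,g\}$.

**Definition 9.** Fix an integer $\lambda>k$, and put
$$\beta=\frac1{2kq},\qquad\delta=\frac\beta\lambda,\qquad\gamma=\frac\delta{q^2}.$$
The channel $W_H$ is the tournament channel with $T(a)=T_c$ for $a\in Z_c$ and with the following weights between different letters:

- $w((a,0),(b,0))=\beta$ if $a$ and $b$ are adjacent in $H$;
- $w((a,0),(b,0))=\gamma$ and $w((b,0),(a,0))=\beta$ if $a\in Z_0$ and $b\in Z_1$;
- all other weights between different letters are zero.

The off-diagonal weights in each row sum to at most $kq\beta=1/2$, and the diagonal takes the remainder. Note that
$$\beta^n\ge\beta\delta^{n-1}=\lambda\delta^n.\tag{2}$$

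Call an independent set $F$ of $H_n$ *$\epsilon$-admissible* if $\mu(F)=0$ or $g\delta^n+\chi(F)\gamma^n\le\epsilon$.

**Theorem 1.** *For the channel $W_H$, every $n\ge1$, and $g\delta^n\le\epsilon<\lambda\delta^n$,*
$$M^*(n,\epsilon)=gq^n+\max\{|F|:F\text{ is }\epsilon\text{-admissible}\}.$$

The proof has three steps. We identify the cells that can hold $k$ codewords, construct a code from an independent set, and then recover an independent set from an arbitrary code.

**Lemma 3.** *If the cell of $z$ contains $k$ pairwise aligned words, then $z$ is monochromatic and these words are $z^{(0)},\dots,z^{(g)}$.*

*Proof.* The out-degrees of $T_0$ are $0,\dots,g$. In $T_c$ with $c\ge1$, the values $g$ and $g-c-2$ are missing, the values $g-1$ and $g-c-1$ occur twice, and the others occur once. Hence no two of the tournaments are isomorphic.

An automorphism preserves out-degrees, and it cannot exchange two vertices because that would reverse the arc between them. Each out-degree occurs at most twice, so the only automorphism is the identity. By Lemma 2(b), all letters $z_i$ have the same color and $p_i=p_1$ for all $i$. ∎

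**Lemma 4.** *For every independent set $F$ of $H_n$, there is a code with $gq^n+|F|$ codewords in which*

- *the codeword $z^{(0)}$ has error $g\delta^n+\chi(F)\gamma^n$ for each meter $z\in F$;*
- *every other codeword has error at most $(g-1)\delta^n$;*
- *the errors sum to $\big(\binom g2q^n+g|F|\big)\delta^n+\mu(F)\chi(F)\gamma^n$.*

*Proof.* Take
$$\mathcal C=\{z^{(p)}:z\in Z^n,\ 1\le p\le g\}\cup\{z^{(0)}:z\in F\}.$$
Any two codewords in the same cell are aligned. For $z\notin F$ this holds because the tournaments agree on $\{1,\dots,g\}$. For $z\in F$ it holds because $z$ is monochromatic.

Suppose that codewords $u,v$ in different cells have $w(u,v)>0$. Only symbols of index $0$ have positive weight to a different letter, so $u=z^{(0)}$ and $v=z'^{(0)}$ with $z,z'\in F$. Unless one of $z,z'$ is a meter and the other is charged, their letters are equal or adjacent in every coordinate. That would contradict independence. If $z$ is a meter and $z'$ is charged, then $u$ and $v$ differ everywhere, with $w(u,v)=\gamma^n$ and $w(v,u)=\beta^n$.

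Lemma 1(b) therefore applies. Each pair in a cell contributes $\delta^n$ to the error of the tail of its arc. Each pair formed by a meter and a charged word contributes $\gamma^n$ to the error of the meter. Only vertex $0$ of $T_0$ has out-degree $g$, and the three claims follow. ∎

**Lemma 5.** *Let a code $\mathcal C$ have maximum error at most $\epsilon<\lambda\delta^n$. Let $F$ be the set of $z\in Z^n$ whose cell contains $k$ codewords. Then $F$ is an $\epsilon$-admissible independent set of $H_n$, we have $z^{(0)}\in\mathcal C$ for all $z\in F$, and $|\mathcal C|\le gq^n+|F|$.*

*Proof.* By Lemmas 1(a) and 2(a), the codewords in each cell are pairwise aligned. Each cell thus has at most $k=g+1$ codewords, which gives the size bound. By Lemma 3, each $z\in F$ is monochromatic and $z^{(0)},\dots,z^{(g)}\in\mathcal C$.

For adjacent vertices $z,z'$ of $H_n$, every factor of $w(z^{(0)},z'^{(0)})$ is at least $\beta$, and the same holds in the reverse direction. By (2),
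$$o(z^{(0)},z'^{(0)})\ge\beta^n\ge\lambda\delta^n.\tag{3}$$
These two words cannot both be codewords, so $F$ is independent.

Finally, suppose that $F$ contains a meter $z$. Let $v$ range over $z^{(1)},\dots,z^{(g)}$ and the words $z'^{(0)}$ with $z'\in F$ charged. The output $y(z^{(0)},v)$ has probability $\beta^n>\epsilon$ under $v$, so it must be decoded as $v$. By (1),
$$\epsilon\ge e(z^{(0)})\ge g\delta^n+\chi(F)\gamma^n.\qquad∎$$

Lemmas 4 and 5 prove Theorem 1.

The zero-error capacity of $W_H$ is $\log q$, because the symbols $(a,1)$ are never confused and any two words of a cell can be confused. Its Shannon capacity is at least $\log q+\frac12\log g$. To see this, use uniform inputs on $Z\times\{1,\dots,g\}$: the output always reveals the letter, and it reveals the whole input with probability at least $1/2$. The code sizes in Theorem 1 lie between $gq^n$ and $kq^n$, so their rates are below capacity for all large $n$.

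## V. Complexity of the $n$-Shot Capacity of a Fixed Channel

We can now state the main result.

**Theorem 2.** *There is a channel $W$ for which $\mathrm{MAX}(W)$ is NEXP-complete under polynomial-time many-one reductions. Every language in NE reduces to it by a polynomial-time map that sends inputs of length $m$ to instances of length $O(m)$.*

We derive this from a more precise statement: the steps of the function $\epsilon\mapsto M^*(n,\epsilon)$ can be placed according to any set in NE that contains $1$.

For $1\le m\le Q$, let $t(Q,m)$ be the largest possible number of ordered pairs lying in different classes of a partition of $Q$ points into $m$ nonempty classes. A balanced partition attains it, so it is computable in time polynomial in $\log Q$. Splitting a class shows that $t(Q,m)$ is strictly increasing in $m$. Its largest value is $t(Q,Q)=Q^2-Q$.

**Theorem 3.** *Let $S\in\mathrm{NE}$ be a set of positive integers with $1\in S$, and let $s(N)$ be its largest element not exceeding $N$. There are a template $H$ and an integer polynomial $A$ with the following property. For all $n\ge1$ and $1\le N\le2^n$, the channel $W_H$ satisfies*
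$$M^*\big(n,\ g\delta^n+N(16\gamma)^n\big)=gq^n+A(2^n)+t\big(2^n,s(N)\big).$$

By Fact 1, $S$ is the spectrum of a sentence $\psi$. We turn $\psi$ into a list of rules, and then turn the rules into a template. Throughout,
$$U=\{0,1\}^n,\qquad Q=2^n,\qquad B=Q^4.$$

*Removing equality.* Introduce a binary symbol $E$ and a unary symbol $P$. Let $\psi'$ be the conjunction of

- $\psi$ with equality replaced by $E$;
- the axioms stating that $E$ is an equivalence relation respected by all relation symbols of $\psi$;
- $\forall x\,\exists y\,(P(y)\wedge E(x,y))$.

If $E$ has $m$ classes in a finite model of $\psi'$, then the quotient by $E$ satisfies $\psi$. Hence $m\in S$ and $|P|\ge m$. Conversely, let $m\in S$. Any partition of $U$ into $m$ classes gives a model of $\psi'$: pull back a model of $\psi$ of size $m$, and let $P$ contain exactly one point of each class.

*Rules.* A *rule* is a sentence
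$$\forall\mathbf x\,\exists\mathbf y\,(\ell_1\vee\dots\vee\ell_r),$$
where the $\ell_j$ are literals and either block of variables may be empty.

Push the negations of $\psi'$ down to the atoms. For each subformula $\theta$ that is not a literal, introduce a symbol $R_\theta$ applied to its free variables. For a literal, let $R_\theta$ denote the literal itself. Impose the following rules, universally quantified over their free variables:

| Subformula $\theta$ | Rules |
|---|---|
| $\theta_1\wedge\theta_2$ | $\neg R_\theta\vee R_{\theta_1}$ and $\neg R_\theta\vee R_{\theta_2}$ |
| $\theta_1\vee\theta_2$ | $\neg R_\theta\vee R_{\theta_1}\vee R_{\theta_2}$ |
| $\forall y\,\theta_1$ | $\forall y\,(\neg R_\theta\vee R_{\theta_1})$ |
| $\exists y\,\theta_1$ | $\exists y\,(\neg R_\theta\vee R_{\theta_1})$ |

Add the rule $R_{\psi'}$. By induction the rules force $R_\theta$ to imply $\theta$, so every model of the rules satisfies $\psi'$. Conversely, a model of $\psi'$ becomes a model of the rules when each $R_\theta$ is interpreted as $\theta$.

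We make two further changes that preserve these properties. First, for each symbol $R$ we introduce a symbol $\bar R$ and replace every occurrence of $\neg R$ by $\bar R$. We then add the rules
$$\forall\mathbf x\,(R(\mathbf x)\vee\bar R(\mathbf x)),\qquad\forall\mathbf x\,(\neg R(\mathbf x)\vee\neg\bar R(\mathbf x)).$$
Now all literals within a rule have the same sign. Second, we add four unused universal variables to each rule.

An *instance* of a rule is an assignment of elements of $U$ to its universal variables. Because of the unused variables, every assignment to the original universal variables extends to $B$ instances. Let $A(Q)$ be $B$ plus the total number of instances of all rules. This is a fixed polynomial in $Q$.

*The template.* There are three kinds of colors.

- Color $0$ has $16$ isolated letters, so there are $B$ meters.
- Each occurrence of a literal in a rule has its own color. Its letters are the assignments of bits to all the variables of that rule. Color $1$ belongs to the literal $P(x)$ in the rule $P(x)\vee\bar P(x)$.
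- One more color carries the literal $\neg E(x_1,x_2)$ and belongs to no rule. Its letters are the four assignments of bits to $x_1,x_2$. Words of this color are called *tokens*.

Two distinct letters are adjacent in the following cases, and in no others.

1. Their colors come from the same rule, and they agree on its universal variables.
2. Their literals have the same relation symbol and opposite signs, and the two letters give the same tuple of bits to the arguments of that symbol.

The template does not depend on $n$. Since color $1$ has $32$ letters, $q>32$.

A monochromatic word of nonzero color assigns an element of $U$ to each of its variables. We say that it *asserts* its literal at these values. Unless it is a token, it also belongs to one instance of its rule.

For a given pair of colors, at most one of the two adjacency conditions can apply, because the literals of a rule have one sign. Both conditions are equalities that can be checked bit by bit. Consequently:

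> Two distinct vertices of $H_n$ are adjacent if and only if they belong to the same instance, or one asserts an atom over $U$ and the other asserts its negation.

**Lemma 6.** *If $m\in S$ and $m\le Q$, then $H_n$ has an independent set $F$ with*
$$|F|=A(Q)+t(Q,m),\qquad\mu(F)=B,\qquad\chi(F)=mB.$$

*Proof.* Take a model of the rules on $U$ in which $E$ is a balanced partition into $m$ classes and $|P|=m$. From each instance, choose one word that asserts a true literal. Add all meters, and add the $t(Q,m)$ tokens whose assertion is true.

No two chosen words share an instance or contradict each other, so the set is independent. A charged word is chosen exactly in the $mB$ instances of $P(x)\vee\bar P(x)$ with $x\in P$. ∎

For an independent set $F$, let $D(F)$ be the number of instances with no word in $F$, plus the number of meters outside $F$.

**Lemma 7.** *Let $F$ be independent with $|F|\ge A(Q)$. Then the rules have a model on $U$ in which every literal asserted by $F$ is true. The number $m$ of classes of $E$ in this model belongs to $S$, and*
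$$|F|\le A(Q)-D(F)+t(Q,m),$$
$$\mu(F)>B-Q^2,\qquad\chi(F)>mB-Q^2.$$

*Proof.* Let $\tau$ be the number of tokens in $F$, and write $D=D(F)$. Each instance has at most one word in $F$, so $|F|=A(Q)-D+\tau$. Hence
$$D\le\tau\le Q^2<B.$$

Declare an atom true if and only if some word of $F$ asserts it. By independence, the negative literals asserted by $F$ are true as well.

Fix a rule and values of its original universal variables. Since $D<B$, one of the $B$ corresponding instances has a word in $F$. That word supplies values of the existential variables and a true literal. Thus all rules hold, and so $m\in S$ and $|P|\ge m$.

Each token of $F$ is an ordered pair of points in different classes. Therefore $\tau\le t(Q,m)<Q^2$. This gives the bound on $|F|$, and it also gives $D<Q^2$ and hence the bound on $\mu(F)$.

Finally, $\bar P(x)$ is false for $x\in P$. In each of the at least $mB$ instances of $P(x)\vee\bar P(x)$ with $x\in P$, the set $F$ can thus contain only the charged word. Hence $\chi(F)\ge mB-D>mB-Q^2$. ∎

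*Proof of Theorem 3.* The error level in the statement is $\epsilon=g\delta^n+NB\gamma^n$. Since $NB\le2^{5n}<q^{2n}$, we have
$$g\delta^n\le\epsilon<k\delta^n<\lambda\delta^n.\tag{4}$$
Theorem 1 applies, and an independent set $F$ is $\epsilon$-admissible exactly when $\mu(F)=0$ or $\chi(F)\le NB$.

Lemma 6 with $m=s(N)$ gives an admissible set of size $A(Q)+t(Q,s(N))$. Conversely, let $F$ be admissible with $|F|\ge A(Q)$, and take $m\in S$ from Lemma 7. Then $\mu(F)>0$, so
$$mB-Q^2<\chi(F)\le NB.$$
Since $Q^2<B$, this forces $m\le N$. Hence $m\le s(N)$ and $|F|\le A(Q)+t(Q,s(N))$. ∎

*Proof of Theorem 2.* Consider the bounded halting language. Its words encode a nondeterministic machine, an input, and a number $r$ in binary, such that the machine accepts the input within $r$ steps. This language is in NE by direct simulation. Every language in NEXP reduces to it by writing down the time bound, and for a language in NE the resulting word has linear length.

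Let $S$ consist of $1$ and the integers with binary expansion $1\omega$, where $\omega$ is in the bounded halting language. Let $W=W_H$ be given by Theorem 3, with $\lambda=k+1$. Given a nonempty word $\omega$, let $N$ have binary expansion $1\omega$, and put
$$n=|\omega|+1,\qquad M=gq^n+A(2^n)+t(2^n,N),\qquad\epsilon=g\delta^n+N(16\gamma)^n.$$
This instance has length $O(n)$ and is computable in polynomial time. Since $t(2^n,\cdot)$ is strictly increasing, Theorem 3 shows that $M^*(n,\epsilon)\ge M$ if and only if $N\in S$. Membership in NEXP was noted in Section II. ∎

In the next statement, running times expressed in terms of $n$ may carry a factor polynomial in the length of the instance.

**Corollary 1.** *Let $W$ be the channel of Theorem 2.*

*(a) $\mathrm{MAX}(W)$ belongs neither to NP nor to coNP. For some $a>0$, it is not accepted in time $2^{an}$, even nondeterministically.*

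*(b) It is decidable in time $2^{\mathrm{poly}(n)}$ if and only if $\mathrm{EXP}=\mathrm{NEXP}$.*

*(c) The following are equivalent:*

1. *for some $a>0$, some language in NE is not decidable in deterministic time $O(2^{2^{am}})$;*
2. *for some $a>0$, $\mathrm{MAX}(W)$ is not decidable in deterministic time $2^{2^{an}}$;*
3. *statement 2 holds for at least one channel in place of $W$.*

*Proof.* (a) Membership in NP would give $\mathrm{NEXP}=\mathrm{NP}$, contrary to Fact 2. Membership in coNP would give $\mathrm{NP}\subseteq\mathrm{NEXP}\subseteq\mathrm{coNP}$, hence $\mathrm{NP}=\mathrm{coNP}$ and the same contradiction. For the time bound, apply the linear-length reduction of Theorem 2 to the NE language of Fact 2.

For (b) and (c), observe that for any fixed channel an instance can be shortened to length $O(n)$ in polynomial time. We reject if $M>|\mathcal X|^n$. Otherwise we round $\epsilon$ down to a multiple of $d^{-n}$, where $d$ is a common denominator of the transition probabilities. Part (b) now follows from completeness.

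In (c), statement 1 implies statement 2 by the linear-length reduction, and statement 2 implies statement 3 trivially. Suppose that statement 1 fails. For every channel the problem is in NE, so its shortened instances are decidable in time $2^{2^{an}}$ for every $a>0$. Thus statement 3 fails. ∎

By part (a), no sound proof system with polynomial-time verification has polynomial-length proofs of all true statements "$M^*(n,\epsilon)\ge M$" for this channel. The same holds for the true statements "$M^*(n,\epsilon)<M$". By part (b), no bound computable in time $2^{\mathrm{poly}(n)}$ is always exact unless $\mathrm{EXP}=\mathrm{NEXP}$.

## VI. Approximation and Efficient Codes

The hardness does not depend on knowing the last digits of $M^*$.

**Corollary 2.** *For every $\eta\in(0,1)$, there is a channel for which it is NEXP-hard to approximate $M^*(n,\epsilon)$ within additive error $M^*(n,\epsilon)^{1-\eta}$.*

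*Proof.* Use the channel $W$ of Theorem 2, with input alphabet $\mathcal X$, in parallel with a noiseless channel on $h$ symbols. The $n$-fold use of the new channel is a disjoint union of $h^n$ copies of $W^n$. For $\epsilon<1$, its optimal code size is therefore $h^n$ times that of $W$.

Choose $h$ so large that $(h|\mathcal X|)^{1-\eta}<h/2$. The permitted additive error is then less than $h^n/2$. Rounding to the nearest multiple of $h^n$ recovers the exact value for $W$. ∎

Nor does the hardness depend on knowing the error probability precisely. In the next theorem, algorithms are deterministic and uniform, and receive $n$ in unary. An encoder maps message indices to codewords, and a decoder returns a message index.

**Theorem 4.** *Let $K\ge1$.*

*(a) There is a channel for which no algorithm running in time $O(2^n)$ computes, from $n$ and $M\le|\mathcal X|^n$, a number between $\epsilon^*(n,M)$ and $K\epsilon^*(n,M)$.*

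*(b) There are a channel and a polynomial-time computable sequence $M_n$ with the following property. Every family of codes with $M_n$ messages, whose encoder and decoder run in time $O(2^n)$, has maximum error greater than $K\epsilon^*(n,M_n)$ for infinitely many $n$.*

*Proof.* Take $\Lambda$ from Fact 2. By Fact 1, the sets
$$S_1=\{2^n:n\in\Lambda\},\qquad S_0=\{1\}\cup\{2^n:n\ge1,\ n\notin\Lambda\}$$
are the spectra of sentences $\psi_1$ and $\psi_0$. In both parts we use the construction of Section V with $\lambda>Kk$, and we put
$$M_n=gq^n+A(Q)+t(Q,Q).$$

We need two observations. First, if $Q\in S$, then Theorem 3 with $N=Q$, together with (4), gives $\epsilon^*(n,M_n)<k\delta^n$.

Second, suppose that a code with $M_n$ codewords has maximum error below $\lambda\delta^n$. Lemma 5 gives an independent set $F$ with $|F|\ge A(Q)+t(Q,Q)$. Lemma 7 then forces
$$m=Q\in S,\qquad D(F)=0.\tag{5}$$

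(a) Take $S=\{1\}\cup S_1$. If $n\in\Lambda$, then $K\epsilon^*(n,M_n)<Kk\delta^n<\lambda\delta^n$. If $n\notin\Lambda$, then (5) is impossible, so $\epsilon^*(n,M_n)\ge\lambda\delta^n$. Comparing the approximation with $\lambda\delta^n$ would decide $\Lambda$ in time $O(4^n)$, contrary to Fact 2.

(b) Introduce a symbol $J$ of arity zero, and apply the construction to
$$\psi=(J\wedge\psi_1)\vee(\neg J\wedge\psi_0).$$
Its spectrum contains every power of two. In any model of size $2^n$, the symbol $J$ is true if and only if $n\in\Lambda$.

Suppose that an efficient family has maximum error at most $K\epsilon^*(n,M_n)$ for all large $n$. This error is below $\lambda\delta^n<1/2$, so the encoder is injective and (5) holds.

Consider the instance of the rule $J\vee\bar J$ in which all four variables are $0^n$. It has exactly two words: $z$, which asserts $J$, and $\bar z$, which asserts $\bar J$. Since $D(F)=0$, one of them lies in $F$, and by Lemma 7 it is the one whose assertion is true. By Lemma 5, its word of index $0$ is a codeword. By (3), $z^{(0)}$ and $\bar z^{(0)}$ are not both codewords. Therefore
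$$n\in\Lambda\quad\Longleftrightarrow\quad z^{(0)}\text{ is a codeword}.$$

The word $u=z^{(0)}$ is one fixed symbol repeated $n$ times. Apply the decoder to $y(u,u)$ and encode the resulting message. If $u$ is a codeword, this output has probability at least $2^{-n}\ge\beta^n\ge\lambda\delta^n$ under $u$. It must then be decoded correctly, so the procedure returns $u$. If $u$ is not a codeword, the procedure cannot return $u$.

This decides $\Lambda$ in time $O(4^n)$ for all large $n$. The finitely many remaining values can be stored in a table, which contradicts Fact 2. ∎

## VII. Optimal Codes under Average Error Probability

Under average error, a code could in principle sacrifice some codewords in order to improve others. On the channels $W_H$, at the error levels below, this does not help.

**Theorem 5.** *Let $H$ be a template, and let $f\ge0$ and $0\le b<q^{2n}$ be integers. The channel $W_H$ has a code of length $n$ with $gq^n+f$ codewords and*
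$$\sum_{u\in\mathcal C}e(u)\le\Big(\tbinom g2q^n+gf\Big)\delta^n+b\gamma^n\tag{6}$$
*if and only if $H_n$ has an independent set $F$ with $|F|=f$ and $\mu(F)\chi(F)\le b$.*

*Proof.* Given $F$, Lemma 4 provides the code.

Conversely, take a code satisfying (6), and let $j_z$ be the number of its codewords in the cell of $z$. We have $\sum_z(j_z-g)=f$ and
$$\binom{j_z}2=\binom g2+g(j_z-g)+\frac{(j_z-g)(j_z-g-1)}2.$$
The last term is a nonnegative integer, and it vanishes only for $j_z\in\{g,k\}$. Let $\Delta$ be its sum over $z$. Let $\nu$ be the number of pairs of codewords that share a cell and are not aligned. Let $\Omega$ be the sum of the overlaps of pairs of codewords in different cells.

Since $\lambda\ge2$, Lemmas 1(a) and 2(a) give
$$\sum_{u\in\mathcal C}e(u)\ge\Big(\tbinom g2q^n+gf+\Delta+\nu\Big)\delta^n+\Omega.$$
Comparing with (6), we obtain
$$(\Delta+\nu)\delta^n+\Omega\le b\gamma^n<\delta^n.$$
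Hence $\Delta=\nu=0$. Exactly $f$ cells contain $k$ codewords, and these codewords are pairwise aligned.

Let $F$ be the set of these cells. By Lemma 3, each $z\in F$ is monochromatic and $z^{(0)}$ is a codeword. By (3), an adjacent pair in $F$ would make $\Omega\ge\delta^n$, so $F$ is independent. Each pair formed by a meter and a charged word of $F$ contributes $\gamma^n$ to $\Omega$. Thus $\mu(F)\chi(F)\le b$. ∎

**Theorem 6.** *For the channel $W$ of Theorem 2, the problem $\mathrm{AVG}(W)$ is NEXP-complete. Corollary 1 also holds with $\mathrm{AVG}$ in place of $\mathrm{MAX}$.*

*Proof.* Take $S$, $N$ and $n$ as in the proof of Theorem 2, and put
$$f=A(Q)+t(Q,N),\qquad b=NB^2,\qquad M=gq^n+f.$$
Then $b\le2^{9n}<q^{2n}$. Let $\epsilon$ be the right side of (6) divided by $M$. By Theorem 5, $\bar M^*(n,\epsilon)\ge M$ if and only if there is an independent set $F$ with $|F|=f$ and $\mu(F)\chi(F)\le NB^2$.

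If $N\in S$, Lemma 6 provides such a set. Conversely, given such a set, take $m\in S$ from Lemma 7. The bound on $|F|$ gives $t(Q,m)\ge t(Q,N)$, so $m\ge N$. If $m\ge N+1$, then
$$\mu(F)\chi(F)>(B-Q^2)\big((N+1)B-Q^2\big)>(N+1)B^2-(N+2)Q^2B\ge NB^2.$$
The last step uses $N+2\le Q+2\le Q^2$ and $B=Q^4$. This contradicts the choice of $F$, so $N=m\in S$.

The instance again has length $O(n)$ and is computable in polynomial time. The proof of Corollary 1 now applies with one change: when shortening an instance, we round $\epsilon$ down to a multiple of $1/(Md^n)$. ∎

## VIII. Conclusions

We showed that the exact finite-blocklength problem attains its largest possible complexity, NEXP-completeness, on a single discrete memoryless channel in which each output is reachable from at most two inputs. The instance is carried entirely by $n$, $M$ and $\epsilon$. For this channel, exponential time is necessary unconditionally, and doubly exponential time is necessary exactly when it is necessary somewhere in NE. The same construction gives channels on which efficient codes of prescribed sizes infinitely often miss the optimal maximum error by more than a chosen constant factor.

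The argument uses exponentially small error probabilities and rates within $O(1/n)$ of a positive zero-error capacity. It does not settle whether a fixed channel can be as hard at a fixed value of $\epsilon$, or when all its transition probabilities are positive.
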